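# The Pareto frontier of model selection for a given class, and the tightness of the second moment method

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection in contextual bandits is impossible for a worst-case class, because rejecting the simple model can be as hard as learning the complex one. This leaves open what it costs for the class one actually has. Behind that question is a more basic one: how many samples does it take to test a null distribution against an arbitrary family of alternatives?

We answer the testing question whenever likelihood ratios are bounded. Up to a constant factor, the sample complexity is an explicit function of the pairwise inner products of the alternatives. Equivalently, the second moment lower bound with the best prior is always tight. No convexity, symmetry or dimension bound is needed. For Gaussian signal detection the method loses at most a factor $\sqrt2$ in signal strength, and this constant is sharp.

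From this we obtain the Pareto frontier between a multi-armed bandit and any given light-tailed contextual model, over all algorithms and up to logarithmic factors.

## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, picks one of $K$ arms and observes the loss of that arm only. A rich model of the losses is more likely to be correct, but it costs more regret to learn. Foster et al. (2020) asked whether a single algorithm can match the regret of the smallest adequate model.

Marinov and Zimmert (2021) showed that it cannot in general. They construct a class $\Pi$ for which regret $\mathfrak C\sqrt T$ against one baseline policy forces regret of order $\ln|\Pi|\sqrt T/\mathfrak C$ against $\Pi$. In the stochastic case they prove this trade-off for proper algorithms, which choose a policy before seeing the context. Their policies are uncorrelated, so noticing that one of them is good takes as long as finding it.

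Other classes behave differently. A $d$-dimensional linear signal can be noticed with $\sqrt d$ times fewer samples than it takes to learn it. The size of a class therefore does not determine the price of model selection. We identify a quantity that does.

- **P.1** We determine, up to a constant, the sample complexity of testing a simple null against any family with bounded likelihood ratios (Theorem 2). This is our main result.
- **P.2** We give the Pareto frontier between the context-free model and a given class with light tails. It holds for all algorithms and has the right dependence on $K$ (Theorems 1 and 3).
- **P.3** In the environments of Marinov and Zimmert, we give the frontier of proper algorithms for every hierarchy of policy classes (Theorem 4).
- **P.4** We locate the detection threshold of every set of Gaussian means within a factor $\sqrt2$ (Theorem 5).

**Related work.** Lattimore (2015) introduced the Pareto view of bandit regret, and our lower bounds follow his pattern of perturbing a rarely played arm. Foster et al. (2019) brought fast misspecification tests into linear model selection. Chatterji et al. (2020) and Muthukumar and Krishnamurthy (2022) study the choice between a multi-armed and a linear contextual bandit. Krishnamurthy et al. (2024) give sufficient conditions for costless selection among general classes. For switching comparators, Qian and Wei (2026) and Zhang (2026) show that the price can disappear against an oblivious adversary. These works treat particular classes or give sufficient conditions.

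The minimax error of a test is determined by the total variation distance from the null to the mixtures of the alternatives (Le Cam, 1973). This distance between $n$-sample mixtures can rarely be computed. The standard substitute is the second moment of the likelihood ratio (Ingster and Suslina, 2003). Matching tests have been built one family at a time: for ellipsoids and sparse vectors (Baraud, 2002), uniformity (Paninski, 2008), several combinatorial classes (Addario-Berry et al., 2010) and convex cones (Wei et al., 2019). Pairwise inner products are also known to govern low-degree and statistical query lower bounds (Brennan et al., 2021). We know of no earlier proof that they govern unrestricted tests for arbitrary families.

Our proof combines two existing ideas.

- The first is to read a statistic off the dual of a lower bound, as Polyanskiy and Wu (2019) do for functional estimation.
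- The second is reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), which Liu et al. (2020) use to smooth tests. Lemma 1 is an inequality of this type.

The result is similar in spirit to the capacity estimate for hitting probabilities of Benjamini et al. (1995). Lemma 2 is related to the tensorization of the less noisy order on channels (see Makur and Polyanskiy, 2018).

| Setting | Upper bound | Lower bound |
|---|---|---|
| Worst-case class, proper algorithms, $K=3$ | $\frac{\ln\lvert\Pi\rvert}{\mathfrak C}\sqrt T$ | $\frac{\ln\lvert\Pi\rvert}{\mathfrak C}\sqrt T$ |
| **Given light-tailed cone, all algorithms** | $\frac{\tau}{\mathfrak C}\sqrt{KT}$ | $\frac{\tau}{\mathfrak C}\sqrt{KT}$ |
| **Given hierarchy, proper algorithms (Section 5.2)** | $\frac{\tau_m}{\mathfrak C}\sqrt T$ | $\frac{\tau_m}{\mathfrak C}\sqrt T$ |
| **Samples needed to test, any family** | $O(\kappa N)$ | $N$ |

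*Table 1: Rows in bold are new. The first three rows show the price paid on the large model for regret $\mathfrak C\sqrt{KT}$ on the small one. Logarithms and the cap at linear regret are omitted.*

**Notation.** We write $[K]=\{1,\dots,K\}$ and $z_\pm=\max\{\pm z,0\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln T$. All priors are finitely supported. In $\mathbb E_\nu$, the variables $\theta,\theta'$ are independent draws from $\nu$.

## 2 Problem setting

There are $K\ge2$ arms and $T\ge\max\{K,4\}$ rounds. The pairs $(x_t,\ell_t)\in\mathcal X\times[0,1]^K$ are i.i.d. The learner sees $x_t$, plays $A_t$ and observes $\ell_{t,A_t}$. The context distribution $D$ is known. Norms and inner products of functions on $\mathcal X$ are those of $L^2(D)$.

**Environments.** Fix any class $\mathcal G\ni0$ of mean-zero functions $\mathcal X\to[-\frac14,\frac14]$. The large model $\mathcal F_2$ contains all environments with
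$$\mathbb E[\ell_{t,a}\mid x_t=x]=\mu_a+g_a(x),\qquad \mu_a\in[\tfrac14,\tfrac34],\quad g_a\in\mathcal G .$$
The small model $\mathcal F_1$ contains those in which every $g_a=0$. We write
$$\operatorname{Reg}(T,\mathcal F_m)=\sup_{\mathcal F_m}\ \mathbb E\sum_{t=1}^T\Big(\ell_{t,A_t}-\min_a\big(\mu_a+g_a(x_t)\big)\Big).$$

**The question.** Let $R^*$ be the infimum of $\operatorname{Reg}(T,\mathcal F_2)$ over all algorithms. It is $\Omega(\sqrt{KT})$ (Auer et al., 2002). How much must be added to $R^*$ if we insist that $\operatorname{Reg}(T,\mathcal F_1)\le B$? This is a two-model case of the realizable problem of Foster et al. (2020), asked separately for each class.

**Definition 1.** The *overlap number* of a subset $\Theta$ of a Hilbert space is
$$N(\Theta)=\sup\Big\{s\ge0:\ \mathbb E_\nu\, e^{s|\langle\theta,\theta'\rangle|}\le2\ \text{ for some prior }\nu\text{ on }\Theta\Big\},\qquad N(\emptyset)=0 .$$

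For the class $\mathcal G$, with $\sup\emptyset=0$, put
$$N(r)=N(\{g\in\mathcal G:\|g\|\ge r\}),\qquad \rho(b)=\sup\{r>0: rN(r)\ge b\},\qquad \tau=\sup_{r>0} r^2N(r).$$
Pulling an arm with gap $r$ a total of $N(r)$ times costs $rN(r)$. So $\rho(b)$ will turn out to be the largest signal that can hide from a regret budget of $b$ per arm.

We call $\mathcal G$ a *cone* if $\mathcal G=\{cu:u\in U,\ 0\le c\le c_0\}$ for a set $U$ of unit vectors. Enlarging $c$ only enlarges the absolute overlaps. Hence $N(r)=N(U)/r^2$ for $r\le c_0$, and
$$\tau=N(U),\qquad \rho(b)=\min\{c_0,\tau/b\}.\tag{1}$$

**Definition 2.** The *tail constant* is the least $\lambda\in[1,\infty]$ such that
$$\mathbb E\,(f^2-\lambda\|f\|^2)_+\le\|f\|^2/T^2\qquad\text{for all }f\in\operatorname{span}\mathcal G .$$

**Example.** Polynomials of degree $q$ in independent signs satisfy $\|f\|_p\le p^{q/2}\|f\|$ for $p\ge2$ (Bonami, 1970). For $\|f\|=1$ and $\lambda=e^2p^q$, this gives
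$$\mathbb E(f^2-\lambda)_+\le\lambda^{1-p/2}\,\mathbb E|f|^p\le\lambda e^{-p}.$$
So for fixed $q$, every class of such polynomials has $\lambda=O(\ln^qT)$, in any dimension. In the same way, every class of linear functions of an isotropic $O(1)$-sub-Gaussian vector has $\lambda=O(\ln T)$.

## 3 Upper bounds

**Theorem 1.** *Let $B\ge\sqrt{KT}$. If $\lambda<\infty$, Algorithm 1 can be tuned so that*
$$\operatorname{Reg}(T,\mathcal F_1)=O\big(\sqrt\lambda\,B\ln T\big),\qquad \operatorname{Reg}(T,\mathcal F_2)\le R^*+O\Big(\sqrt\lambda\,\big(B\ln T+T\rho(B/K)\big)\Big).$$
*With no assumption on $\lambda$, another tuning gives the bounds $\tilde O(B)$ and $R^*+\tilde O(KB+K^2T\tau/B)$.*

**Eliminate and test.** The algorithm is successive elimination (Even-Dar et al., 2006), delayed by a slack $h$ so that each arm can be tested. Let $\iota=\ln(3T^4)$. The *grid* consists of the powers of two $r\in[1/T,1/4]$ with $0<N(r)<\infty$. For these, let $n(r)=2\lceil15\iota N(r)\rceil$.

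> **Algorithm 1** (input $h$). Start with all arms active. For $n=1,2,\dots$:
> 1. Pull every active arm once. Let $C_a(n)$ be the total loss of arm $a$ so far.
> 2. For each active arm $a$ and each grid point $r$ with $n(r)=n$, test $g_a=0$ against $\|g_a\|\ge r$. If a test rejects, switch for good to an algorithm with regret at most $R^*+1$ on $\mathcal F_2$.
> 3. Deactivate every arm with $C_a(n)-\min_{a'\text{ active}}C_{a'}(n)>h+2\sqrt{n\iota}$.

Step 2 needs a test that succeeds with about $N(r)$ samples for a class with no structure. The next theorem provides it.

**Testing an arbitrary family.** Let $P_0$ be a distribution on any measurable space. Let $\Theta\subset L^2(P_0)$ be a nonempty set such that each $P_\theta=(1+\theta)P_0$ is a probability distribution. Given $n$ i.i.d. samples, let $\operatorname{Err}_n$ be the infimum over tests of the type I error plus the largest type II error over $\Theta$. Define
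$$\Gamma_n(\eta)=\inf_\nu\ \mathbb E_\nu\big(1+\eta^2\langle\theta,\theta'\rangle\big)^n .$$
The quantity $\Gamma_n(1)$ is the smallest second moment of a mixture likelihood ratio.

**Theorem 2.** *Suppose $1+\theta\le\kappa$ for all $\theta\in\Theta$, and let $\eta=1/(1+\sqrt\kappa)$. Then*
$$\frac1{2\,\Gamma_n(1)}\ \le\ \operatorname{Err}_n\ \le\ \frac2{\sqrt{\Gamma_n(\eta)}} .\tag{2}$$
*Moreover, with $N=N(\Theta)$,*
$$\operatorname{Err}_n\ge\tfrac12\ \text{ for }n<N,\qquad\qquad \operatorname{Err}_n\le3\exp\Big(-\frac n{20\kappa N}\Big)\ \text{ for all }n.\tag{3}$$

The lower bounds are classical, and the upper bounds are new. The linear dependence on $\kappa$ is necessary. For $\kappa\ge2$, testing $\mathrm{Ber}(\epsilon)$ against $\mathrm{Ber}(\kappa\epsilon)$ takes $\Omega(1/(\kappa\epsilon))$ samples, while $N=O(1/(\kappa^2\epsilon))$.

A large second moment does not usually yield a test, because it may come from rare alternatives or from rare samples. Optimizing the prior removes the first cause. We remove the second by adding noise.

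Let $\mathsf S$ be the Markov operator that keeps each sample with probability $\eta$ and otherwise redraws it from $P_0$, independently across samples.

**Lemma 1.** *Let $P\le\kappa P_0$, $\eta=1/(1+\sqrt\kappa)$ and $Q=\eta P+(1-\eta)P_0$. Every function $f\ge0$ of $n$ samples satisfies*
$$\mathbb E_{P^n}\Big[\frac1{\mathsf S(f^2)}\Big]\le\big(\mathbb E_{Q^n}f\big)^{-2}.$$

Thus if $f$ is large only on average under the diluted alternative $Q$, then $\mathsf S(f^2)$ is large with high probability under $P$. The proof is in Appendix A.1.

*Proof of the upper bound in (2).* Let $Q_\theta=(1+\eta\theta)P_0$, and let $L_\theta=\prod_{i\le n}(1+\eta\theta(\omega_i))$ be the density of $Q_\theta^n$. In $L^2(P_0^n)$,
$$\langle L_\theta,L_{\theta'}\rangle=(1+\eta^2\langle\theta,\theta'\rangle)^n.$$
Let $L^*$ be the point of least norm in the closed convex hull of the $L_\theta$. Then $L^*\ge0$ and $\|L^*\|^2=\Gamma:=\Gamma_n(\eta)$. The projection property gives $\langle L^*,L_\theta\rangle\ge\Gamma$ for **every** $\theta\in\Theta$.

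Put $f=L^*/\sqrt\Gamma$ and $V=\mathsf S(f^2)$. Since $\mathsf S$ preserves $P_0^n$, we have $\mathbb E_{P_0^n}V=1$. Since $\mathbb E_{Q_\theta^n}f\ge\sqrt\Gamma$, Lemma 1 gives $\mathbb E_{P_\theta^n}[1/V]\le1/\Gamma$.

Reject the null when $V\ge\sqrt\Gamma$. By Markov's inequality, each error probability is at most $\Gamma^{-1/2}$. ∎

Appendix A.2 completes the proof of Theorem 2. For finite $\Theta$ the test is explicit. The best prior $\nu$ solves a convex quadratic program in $|\Theta|$ variables, and
$$V=\frac1\Gamma\,\mathbb E_\nu\prod_{i\le n}\Big[\eta\big(1+\eta\theta(\omega_i)\big)\big(1+\eta\theta'(\omega_i)\big)+(1-\eta)\big(1+\eta^2\langle\theta,\theta'\rangle\big)\Big].$$

*Informal proof of Theorem 1.* The contexts matter for arm $a$ only if $r=\|g_a\|$ is at least comparable to the gap of that arm. The slack then keeps the arm active for about $B/(Kr)$ pulls. If $r>\rho(B/K)$, this exceeds $N(r)$ and a test rejects. Otherwise, ignoring the contexts costs about $T\rho(B/K)$. The full proof is in Appendix A.3.

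## 4 Lower bounds

**Theorem 3.** *Let $B\ge\sqrt{KT}$ and $\lambda<\infty$. Every algorithm, proper or not, with $\operatorname{Reg}(T,\mathcal F_1)\le B/(1024\lambda^{3/2})$ has*
$$\operatorname{Reg}(T,\mathcal F_2)\ge\frac{T\rho(B/K)-16B/K}{64\sqrt\lambda}.$$

When $\lambda$ is polylogarithmic, Theorems 1 and 3 identify the frontier as $R^*+T\rho(B/K)$ for $\sqrt{KT}\le B=O(R^*)$. The match is up to logarithmic factors in each of the two regrets. For cones it takes a familiar form.

**Corollary 1.** *Let $\mathcal G$ be a cone with $\lambda=\tilde O(1)$, and let $\mathfrak C\ge1$ satisfy $\mathfrak C\sqrt{KT}=O(R^*)$. Subject to $\operatorname{Reg}(T,\mathcal F_1)=\tilde O(\mathfrak C\sqrt{KT})$, the best achievable regret on $\mathcal F_2$ is*
$$\tilde\Theta\Big(R^*+\min\Big\{\frac\tau{\mathfrak C}\sqrt{KT},\ c_0T\Big\}\Big).$$

*Proof.* Apply Theorem 1 with $B=\mathfrak C\sqrt{KT}$, and Theorem 3 with $B$ larger by a polylogarithmic factor. By (1), this changes $\rho$ by at most the same factor. The term $16B/K$ is absorbed because $\operatorname{Reg}(T,\mathcal F_2)\ge R^*$. ∎

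In particular, when the minimum is not attained by $c_0T$, model selection is free exactly when $\tau=\tilde O(R^*/\sqrt{KT})$.

**Improper algorithms.** Theorem 2 concerns i.i.d. samples. A bandit algorithm can instead choose which contexts to explore, using everything it has seen. The next lemma limits what this gains.

Consider an experiment with history $\mathcal H_t$. In round $t$ the learner sees $x_t\sim D$ and *queries* with probability $p_t(x_t)$, where the function $p_t$ is determined by $\mathcal H_{t-1}$. A query returns a sign $y_t$ with mean $\theta(x_t)$. The conditional law of every other observation is independent of $\theta$. Write $\mathbb P_0$ for the law under $\theta=0$, and $\mathbb P_\nu$ for the law under $\theta\sim\nu$.

**Lemma 2.** *Let $c_t\ge0$ be determined by $\mathcal H_{t-1}$ and satisfy $\mathbb E_D[p_tf^2]\le c_t\|f\|^2$ for all $f$ in the span of the support of $\nu$. Let $\sigma\le T$ be a stopping time with $\sum_{t\le\sigma}c_t\le s$. If $\mathbb E_\nu e^{s\langle\theta,\theta'\rangle}\le2$, then $|\mathbb P_\nu(E)-\mathbb P_0(E)|\le\frac12$ for all $E\in\mathcal H_\sigma$.*

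*Informal proof of Theorem 3.* Give all arms but one a gap of order $r\approx\rho(B/K)$. Some arm is then pulled far fewer than $N(r)$ times. By Definition 2, a pull on a selected context is worth at most about $\lambda$ ordinary pulls. So by Lemma 2, a signal of norm at least $r$ on that arm goes unnoticed. The full proofs are in Appendix B.

Some tail condition is needed to compare selected and ordinary pulls. Suppose the contexts are uniform on $d$ points and $\theta$ ranges over all functions with values $\pm r$. The overlap number is of order $\sqrt d/r^2$, but $O(1/r^2)$ queries at a single point detect the signal.

## 5 Implications

### 5.1 The price of specific classes

For finite $U$, the terms with $\theta=\theta'$ give $\tau\le\ln(2|U|)$. The logarithm of the class size is therefore the largest possible price. The following cones have uniform sign vectors as contexts, so Corollary 1 applies to them. The calculations are in Appendix C.1.

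| Unit vectors $U$ | $\tau$ |
|---|---|
| $k$ coordinates, or $k$ parities of bounded degree | $\ln(k+1)$ |
| Linear functions on $\{\pm1\}^d$ | between $\sqrt d/2$ and $\sqrt{2d}$ |
| Forms $x^\top Wx'$ with $W\in\mathbb R^{d\times d}$ of rank at most $j$, for any $j\ge1$ | between $d/2$ and $\sqrt2\,d$ |
| $\langle w,x\rangle/\sqrt d$ for $w$ in a linear code $\mathcal C\subset\{\pm1\}^d$ | between $s/2$ and $s$, where $\sum_{w\in\mathcal C}e^{s\sum_iw_i/d}=2\lvert\mathcal C\rvert$ |

A rank-one model has about $2d$ parameters, yet up to a constant it pays the same price as the full model with $d^2$ parameters.

### 5.2 Arbitrary policy hierarchies

Marinov and Zimmert (2021) use three arms and a parameter $\Delta$, which we let range over $(0,1]$. Arm 3 has the constant loss $\frac12-\frac\Delta4$. Arms 1 and 2 have Bernoulli losses that sum to one.

- In environment $\mathcal E_{0,\Delta}$, both arms have mean $\frac12$.
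- In environment $\mathcal E_{\pi,\Delta}$, the arm $\pi(x)$ has mean $\frac12(1-\Delta)$.

We replace their policies by arbitrary nested classes $\Pi_1\subset\dots\subset\Pi_M$ of maps $\mathcal X\to\{1,2\}$. View policies as $\pm1$-valued functions and set $\tau_m=N(\Pi_m)$. A *proper* algorithm chooses arm 3 or a policy in $\Pi_M$ before it sees the context.

**Theorem 4.** *Let $B\ge1$.*

*(a) Suppose a proper algorithm that is told $\Delta$ and never plays arm 3 has regret at most $R_m$ in all $\mathcal E_{\pi,\Delta}$ with $\pi\in\Pi_m$, for every $m$. Then some proper algorithm has regret at most $R_m+T\tau_m/B+2$ in these environments, and $O(B\ln T)$ in all $\mathcal E_{0,\Delta}$.*

*(b) Suppose a proper algorithm has regret at most $B$ in all $\mathcal E_{0,\Delta}$. Then for each $m$, its regret in some $\mathcal E_{\pi,\Delta}$ with $\pi\in\Pi_m$ is at least*
$$\frac T{16}\min\Big\{1,\frac{\tau_m}{32B}\Big\}-B.$$

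The full-information term $R_m$ cannot be avoided, because replacing arm 3 by any policy multiplies the regret in $\mathcal E_{\pi,\Delta}$ by at most four. No tail condition is needed here. For $k$ uncorrelated policies, $\tau_1=\ln(k+1)$, which recovers the trade-off of Marinov and Zimmert. The proof is in Appendix C.2.

### 5.3 Signal detection

Theorem 2 gives a comparison principle. Suppose two families have bounded likelihood ratios, and $|\langle\theta_i,\theta_j\rangle|\le|\langle\phi_i,\phi_j\rangle|$ for all $i,j$. Then testing against $\{\phi_i\}$ takes at most a constant times as many samples as testing against $\{\theta_i\}$. The two families may live on different sample spaces.

For Gaussian observations the argument gives the best possible constant. Let $\Theta\subset\mathbb R^d$ be any nonempty set. Let $\operatorname{Err}(a)$ be the minimax error for testing $\mathcal N(0,I)$ against $\{\mathcal N(a\theta,I):\theta\in\Theta\}$. Put $\Gamma(a)=\inf_\nu\mathbb E_\nu e^{a^2\langle\theta,\theta'\rangle}$.

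**Theorem 5.** *For all $a,q>0$,*
$$\operatorname{Err}(a)\ge\frac1{2\Gamma(a)},\qquad\qquad \operatorname{Err}\big(a\sqrt{2+2q}\big)\le2\,\Gamma(a)^{-q/(1+q)} .$$

Along any sequence of problems, vanishing error at strength $a$ therefore requires $\Gamma(a)\to\infty$. That condition in turn gives vanishing error at strength $(\sqrt2+\epsilon)a$.

The factor $\sqrt2$ cannot be lowered. For $k$ orthonormal vectors, $\Gamma$ diverges once $a^2\ge(1+\epsilon)\ln k$, while the classical detection threshold is $\sqrt{2\ln k}$.

Taking $\Theta$ to be the indicator vectors of a set system, Theorem 5 locates the minimax threshold of every combinatorial testing problem of Addario-Berry et al. (2010) within a factor $\sqrt2$. The proof is in Appendix C.3.

## 6 Conclusion

With bounded likelihood ratios or Gaussian noise, pairwise overlaps determine how hard it is to reject a simple null. In the settings above, they also determine the price of model selection for each class.

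Our bandit results assume a known context distribution and a smallest model that ignores the context. The lower bound for improper algorithms needs light tails. Removing these restrictions remains open.

## A Upper bound proofs

### A.1 Proof of Lemma 1

**One sample.** If $\mathbb E_{P_0}f^2$ is $0$ or $\infty$, the claim is trivial. Otherwise scale so that $\mathbb E_{P_0}f^2=1$, and put $u=f^2-1$. Then $\mathsf S(f^2)=1+\eta u$ and $\mathbb E_Qu=\eta\,\mathbb E_Pu$.

By Cauchy–Schwarz,
$$(1+f)^2\le\Big(\frac1{1-\eta}+\frac1\eta\Big)\big(1-\eta+\eta f^2\big)=\frac{1+\eta u}{\eta(1-\eta)} .$$
Since $u^2=(f-1)^2(1+f)^2$, it follows that
$$\frac1{1+\eta u}=1-\eta u+\frac{\eta^2u^2}{1+\eta u}\le1-\eta u+\frac\eta{1-\eta}(f-1)^2 .$$

Our choice of $\eta$ satisfies $\eta^2\kappa=(1-\eta)^2$. Hence
$$\frac\eta{1-\eta}P=\eta P+\frac{\eta^2}{1-\eta}P\le Q.$$
Taking expectations under $P$,
$$\mathbb E_P\frac1{\mathsf S(f^2)}\le\mathbb E_Q\big[1-u+(f-1)^2\big]=3-2\,\mathbb E_Qf\le(\mathbb E_Qf)^{-2}.$$
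The last step holds because the convex function $z^{-2}$ lies above its tangent at $z=1$.

**Induction.** Let $\mathsf S'$ act on the first $n-1$ samples $\omega'$, and put $\bar f(\omega')=\mathbb E_{z\sim Q}f(\omega',z)$. Fix $\omega'$ and apply the one-sample case to $\phi(z)=\sqrt{\mathsf S'(f^2)(\omega',z)}$. This gives
$$\mathbb E_{\omega_n\sim P}\frac1{\mathsf S(f^2)(\omega',\omega_n)}\le(\mathbb E_Q\phi)^{-2}.$$
The value $\phi(z)$ is the $L^2$ norm of $f(\cdot,z)$ under the measure $\mathsf S'(\omega',\cdot)$. So Minkowski's inequality gives $(\mathbb E_Q\phi)^2\ge\mathsf S'(\bar f^2)(\omega')$. Average over $\omega'\sim P^{n-1}$ and apply the induction hypothesis to $\bar f$. ∎

### A.2 Remainder of the proof of Theorem 2

**Lower bounds.** For a prior $\nu$, let $L$ be the density of $\mathbb E_\nu P_\theta^n$ with respect to $P_0^n$. Expectations of $L$ are taken under $P_0^n$. Then $\mathbb EL^2=\mathbb E_\nu(1+\langle\theta,\theta'\rangle)^n$ and $\operatorname{Err}_n\ge\mathbb E\min\{1,L\}$.

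Cauchy–Schwarz gives $(\mathbb E\sqrt L)^2\le2\,\mathbb E\min\{1,L\}$. Hölder's inequality gives $1\le(\mathbb E\sqrt L)^2\,\mathbb EL^2$. Together they prove the left side of (2).

If $n<N$, some prior has $\mathbb EL^2\le\mathbb E_\nu e^{n|\langle\theta,\theta'\rangle|}\le2$. For that prior, $\mathbb E\min\{1,L\}=1-\frac12\mathbb E|L-1|\ge\frac12$.

**Upper bound in (3).** We may assume $N<\infty$. Fix $\nu$ and put $Z=\langle\theta,\theta'\rangle$ and $W=\eta^2Z$. Since $\|\theta\|^2\le\kappa-1$, we have $|W|\le1$.

Every moment $\mathbb E_\nu Z^k=\|\mathbb E_\nu\theta^{\otimes k}\|^2$ is nonnegative. Therefore $\mathbb E_\nu(1-W)^n\le\mathbb E_\nu(1+W)^n$. Using $1+w\ge2^w$ on $[0,1]$,
$$2\,\mathbb E_\nu(1+W)^n\ge\mathbb E_\nu(1+|W|)^n\ge\mathbb E_\nu e^{s|Z|},\qquad s=n\eta^2\ln2 .$$

For $N<s_0\le s$, Definition 1 and Jensen's inequality show that the right side is at least $2^{s/s_0}$. So $\Gamma_n(\eta)\ge2^{s/N-1}$ when $s>N$. The same bound holds when $s\le N$, because $\Gamma_n(\eta)\ge1$.

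Insert this into (2), and use $\eta^2\ge1/(4\kappa)$ and $(\ln2)^2/8>1/20$. ∎

### A.3 Proof of Theorem 1

**Consequences of Definition 2.** For $f\in\operatorname{span}\mathcal G$ and $p:\mathcal X\to[0,1]$,
$$\mathbb E[pf^2]\le(\lambda\,\mathbb Ep+T^{-2})\|f\|^2,\qquad \mathbb E\big(|f|-\sqrt\lambda\|f\|\big)_+\le\frac{\|f\|}{T^2},\qquad \mathbb E|f|\ge\frac{\|f\|}{2\sqrt\lambda}.\tag{4}$$
With $v=\sqrt\lambda\|f\|>0$, these follow in order from the pointwise bounds
$$pf^2\le pv^2+(f^2-v^2)_+,\qquad (|f|-v)_+\le\frac{(f^2-v^2)_+}{v},\qquad f^2\le v|f|+(f^2-v^2)_+.$$

**The tests.** Before the switch, the arm played does not depend on the current context. We may therefore draw, in advance, an i.i.d. sequence of context–loss pairs for each arm.

Group the samples of arm $a$ into pairs $(x,\ell),(x',\ell')$. For each pair, draw a sign $z$ with mean $\ell-\ell'$. Let $P_0$ be the product of $D$, $D$ and a fair sign. With respect to $P_0$, the triple $(x,x',z)$ has density
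$$1+z\big(g_a(x)-g_a(x')\big)\le\tfrac32,$$
whatever the value of $\mu_a$. The inner product of the perturbations associated with $g$ and $g'$ is $2\langle g,g'\rangle$. So (3) applies with $\kappa=\frac32$ and $N=N(r)/2$. With $n(r)$ pulls, the test errs with probability at most $3e^{-\iota}=T^{-4}$.

**The good event.** By Hoeffding's inequality and a union bound, the following hold with probability at least $1-2/T^2$:

- $|C_a(n)-n\mu_a|\le\sqrt{n\iota}$ for all $a$ and all $n\le T$.
- Each test $(a,r)$ accepts if $g_a=0$, and rejects if $\|g_a\|\ge r$.

The complement contributes $O(1)$ to the regret, so we work on this event.

**Decomposition.** Let $\Delta_a=\mu_a-\min_{a'}\mu_{a'}$, $r_a=\|g_a\|$ and $G=\mathbb E\max_a(-g_a-\Delta_a)$. Let $\sigma\le T$ be the number of rounds before the switch. The expected regret in these rounds is
$$\mathbb E\Big[\sum_{t\le\sigma}\Delta_{A_t}+\sigma G\Big].$$
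The later rounds contribute at most $R^*+1$.

An arm deactivated after $n$ pulls has $n\Delta_a>h$, so an arm with $\Delta_a=0$ always stays active. Consequently, an arm that stays active after $n$ pulls has $n\Delta_a\le h+4\sqrt{n\iota}$. Summing over arms,
$$\sum_{t\le\sigma}\Delta_{A_t}\le K(h+1)+4\sqrt{KT\iota}.$$
On $\mathcal F_1$ there is no switch and $G=0$. This proves the bounds on $\mathcal F_1$ for both tunings below.

It remains to bound $\sigma G$. If $r_a>2/T$, let $r$ be the power of two in $(r_a/2,r_a]$. The point prior on $g_a$ shows that $N(r)\ge1$. If $N(r)$ is finite, then $r$ is on the grid and $n(r)\le32\iota N(r)$. Moreover,
$$n(r)\Delta_a\le h\quad\Longrightarrow\quad\sigma\le Kn(r),\tag{5}$$
because arm $a$ stays active until its test rejects, unless the game ends or the switch comes first.

**First tuning.** Let $b=B/K$ and $h=64\sqrt\lambda\,\iota b$. By (4), some arm $a$ satisfies
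$$G\le\sqrt\lambda\,r_a-\Delta_a+K/T^2.$$
If $\sqrt\lambda\,r_a\le\Delta_a$, or if $r_a\le2\max\{\rho(b),1/T\}$, then $\sigma G=O(\sqrt\lambda\,(T\rho(b)+1))$.

Otherwise $r>\rho(b)$, so $N(r)<b/r$ and $n(r)\le64\iota b/r_a$. Together with $\Delta_a<\sqrt\lambda\,r_a$, this gives $n(r)\Delta_a\le h$. Then (5) yields $\sigma G\le64\sqrt\lambda\,\iota B+1$.

**Second tuning.** Let $h=\iota B/K$, and assume $\tau<\infty$. We have $G\le\sum_aG_a$, where
$$G_a=\mathbb E(|g_a|-\Delta_a)_+\le\min\{r_a,\ r_a^2/\Delta_a\}.$$
If $r_a\le2/T$, then $\sigma G_a\le2$. Otherwise $n(r)\le128\iota\tau/r_a^2$, and there are two cases.

- If $n(r)\Delta_a\le h$, then (5) gives $\sigma G_a\le r_a\sqrt{TKn(r)}\le\sqrt{128KT\iota\tau}$.
- If not, then $G_a\le r_a^2\,n(r)/h\le128K\tau/B$.

Sum over the arms and use $\sqrt{KT\tau}\le B+KT\tau/B$. ∎

## B Lower bound proofs

### B.1 Proof of Lemma 2

The likelihood ratio of $\theta$ on $\mathcal H_t$ is $L_t^\theta=\prod_j(1+y_j\theta(x_j))$, where the product runs over the query rounds $j\le t$. For $t\le\sigma$, put $s_t=s-\sum_{j\le t}c_j\ge0$ and
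$$\Psi_t=\mathbb E_\nu\big[L_t^\theta L_t^{\theta'}e^{s_t\langle\theta,\theta'\rangle}\big].$$
Under $\mathbb P_0$ the signs are fair. So on the event $t\le\sigma$,
$$\Psi_{t-1}-\mathbb E_0[\Psi_t\mid\mathcal H_{t-1}]=\mathbb E_\nu\big[L_{t-1}^\theta L_{t-1}^{\theta'}\,e^{s_t\langle\theta,\theta'\rangle}\,k_t(\theta,\theta')\big],$$
where
$$k_t(\theta,\theta')=\big(e^{c_t\langle\theta,\theta'\rangle}-1-c_t\langle\theta,\theta'\rangle\big)+\big(c_t\langle\theta,\theta'\rangle-\mathbb E_D[p_t\theta\theta']\big).$$

The first bracket is a positive semidefinite kernel, since it is a power series in $\langle\theta,\theta'\rangle$ with nonnegative coefficients. The second is positive semidefinite by the assumption on $c_t$. By the Schur product theorem, so is $e^{s_t\langle\theta,\theta'\rangle}k_t(\theta,\theta')$. Hence $\Psi_{t\wedge\sigma}$ is a supermartingale under $\mathbb P_0$.

Let $L=\mathbb E_\nu L_\sigma^\theta$, the likelihood ratio of $\mathbb P_\nu$ on $\mathcal H_\sigma$. The kernel $e^{s_\sigma\langle\theta,\theta'\rangle}-1$ is also positive semidefinite, so $L^2\le\Psi_\sigma$. Thus $\mathbb E_0L^2\le\Psi_0\le2$, and the total variation distance is $\frac12\mathbb E_0|L-1|\le\frac12$. ∎

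### B.2 Proof of Theorem 3

Let $b=B/K\ge1$. Take any $r$ with $rN(r)\ge b$, which forces $r\le\frac14$. We show that $Tr\ge16b$ implies $\operatorname{Reg}(T,\mathcal F_2)\ge Tr/(64\sqrt\lambda)$. The theorem follows by taking the supremum over $r$.

Set
$$\Delta=\frac r{8\sqrt\lambda},\qquad n_0=\frac b{16\lambda r}\le\frac T{256\lambda}.$$

**The null environment.** All losses are Bernoulli. Arm 1 has mean $\frac12-\Delta$, and the other arms have mean $\frac12$. Some arm $a\ne1$ is pulled at most
$$\frac{\operatorname{Reg}(T,\mathcal F_1)}{(K-1)\Delta}\le\frac{n_0}4$$
times in expectation.

Let $p_t(x)$ be the probability of playing $a$ on context $x$ given the history, and let $\bar p_t=\mathbb E_Dp_t$. Let $\sigma$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{j\le t}\bar p_j\le n_0$. This is a stopping time, because $\bar p_{t+1}$ is determined by $\mathcal H_t$. Markov's inequality gives $\mathbb P_0(\sigma=T)\ge\frac34$.

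**The alternatives.** Since $b/(2r)<N(r)$, there is a prior $\nu$ on $\{g\in\mathcal G:\|g\|\ge r\}$ with
$$\mathbb E_\nu\exp\Big(\frac b{2r}|\langle g,g'\rangle|\Big)\le2.$$
Draw $g_a=g$ from $\nu$ and leave the other arms unchanged. A pull of $a$ is then a query with $y_t=2\ell_{t,a}-1$ and $\theta=2g$.

By (4), we may take $c_t=\lambda\bar p_t+T^{-2}$. Then
$$\sum_{t\le\sigma}c_t\le\lambda n_0+\frac1T\le\frac b{8r}.$$
Lemma 2 with $s=b/(8r)$ gives $\mathbb P_\nu(\sigma=T)\ge\frac14$.

**The regret.** Playing an arm other than $a$ on context $x$ costs at least $(g(x)_--\Delta)_+$. Since $g$ has mean zero, (4) gives $\mathbb Eg_-\ge\|g\|/(4\sqrt\lambda)$. The conditional regret in round $t$ is nonnegative, and it is at least
$$\mathbb Eg_--\Delta-\mathbb E[p_tg_-]\ge\|g\|\Big(\frac1{8\sqrt\lambda}-\sqrt{\bar p_t}\Big).$$

On the event $\sigma=T$,
$$\sum_t\sqrt{\bar p_t}\le\sqrt{Tn_0}\le\frac T{16\sqrt\lambda}.$$
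The conditional regrets then sum to at least $Tr/(16\sqrt\lambda)$. This event has probability at least $\frac14$, which proves the claim. ∎

## C Proofs for Section 5

### C.1 The examples

Write $Z=\langle\theta,\theta'\rangle$. By Jensen's inequality, $\mathbb E_\nu e^{s|Z|}\le4$ implies $\tau\ge s/2$.

**Orthonormal vectors.** Here $\mathbb E_\nu e^{s|Z|}=1+(e^s-1)\sum_i\nu_i^2$, which the uniform prior minimizes.

**Linear functions.** Every prior has $\mathbb E_\nu Z^2=\|\mathbb E_\nu\theta\theta^\top\|_F^2\ge1/d$. So $\mathbb E_\nu e^{s|Z|}\ge1+s^2/(2d)$, and $\tau\le\sqrt{2d}$. The uniform prior on $\{\pm d^{-1/2}\}^d$ has $\mathbb E_\nu e^{\sqrt d|Z|}\le2e^{1/2}<4$.

**Bilinear forms.** The previous argument in dimension $d^2$ gives the upper bound. For the lower bound, let $W$ be the outer product of two independent uniform vectors in $\{\pm d^{-1/2}\}^d$. Then $Z=Z_1Z_2$, where the factors are independent and sub-Gaussian with variance proxy $1/d$. For $s<d$,
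$$\mathbb E_\nu e^{s|Z|}\le\big(\mathbb E\,e^{sZ_1^2/2}\big)^2\le(1-s/d)^{-1}.$$
Take $s=d/2$.

**Linear codes.** The moments of $Z$ are nonnegative, so
$$\mathbb E_\nu e^{sZ}\le\mathbb E_\nu e^{s|Z|}\le2\,\mathbb E_\nu e^{sZ}.$$
The map $\nu\mapsto\mathbb E_\nu e^{sZ}$ is convex and invariant under multiplication by codewords. The uniform prior therefore minimizes it.

### C.2 Proof of Theorem 4

Encode arm 1 as $+1$ and arm 2 as $-1$. Pulling either arm reveals the sign $\ell_{t,2}-\ell_{t,1}$, whose mean is $\Delta\pi(x_t)$ in $\mathcal E_{\pi,\Delta}$ and $0$ in $\mathcal E_{0,\Delta}$. Testing against $\Pi_m$ is thus an instance of Theorem 2 with $\kappa=2$ and $N=\tau_m/\Delta^2$.

**(a)** Play arm 3 once to learn $\Delta$. If no index $j$ has $\tau_j\le B\Delta$, keep playing arm 3.

Otherwise let $j$ be the largest such index. Run the given algorithm for $n=\lceil40B\ln(3T)/\Delta\rceil$ rounds, or until the game ends. Then test against $\Pi_j$, which by (3) errs with probability at most $1/T$. If the test rejects, continue with the given algorithm. If it accepts, play arm 3 for the remaining rounds.

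The regret in $\mathcal E_{0,\Delta}$ is at most $n\Delta/4+1$. Now let $\pi\in\Pi_m$. If $\tau_m\le B\Delta$, then $\pi\in\Pi_j$ and the regret is at most $R_m+2$. Otherwise all pulls of arm 3 together cost at most $T\Delta/4\le T\tau_m/B$, and the other rounds cost at most $R_m$.

**(b)** Let $\Delta=\min\{1,\tau_m/(32B)\}$ and $n_0=16B/\Delta$. Since $n_0\Delta^2<\tau_m$, some prior $\nu$ on $\Pi_m$ has $\mathbb E_\nu e^{n_0\Delta^2|\langle\pi,\pi'\rangle|}\le2$.

For a proper algorithm, the query probability $p_t$ does not depend on the context. So Lemma 2 applies with $c_t=p_t$ and $s=n_0$, where $\sigma$ is defined as in Appendix B.2.

Each query costs $\Delta/4$ in $\mathcal E_{0,\Delta}$, so $\mathbb E_0\sum_tp_t\le n_0/4$. Hence $\mathbb P_0(\sigma=T)\ge\frac34$ and $\mathbb P_\nu(\sigma=T)\ge\frac14$.

Under the alternatives, each pull of arm 3 costs $\Delta/4$. The average regret is therefore at least
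$$\frac14\,(T-n_0)\,\frac\Delta4=\frac{T\Delta}{16}-B.\qquad∎$$

### C.3 Proof of Theorem 5

The likelihood ratios $L_\theta$ of $\mathcal N(a\theta,I)$ have inner products $e^{a^2\langle\theta,\theta'\rangle}$ under the null. The lower bound follows as in Appendix A.2.

Let $\xi,\xi'$ be independent standard Gaussian vectors, and write $\Gamma=\Gamma(a)$. The projection argument of Section 3 gives a function $f\ge0$ with
$$\mathbb Ef(\xi)^2=1,\qquad \mathbb Ef(a\theta+\xi)\ge\sqrt\Gamma\quad\text{for all }\theta\in\Theta.$$

Define $\mathsf U_\eta\phi(y)=\mathbb E\,\phi(\eta y+\sqrt{1-\eta^2}\,\xi')$ and $\|\phi\|_p=(\mathbb E\,\phi(\xi)^p)^{1/p}$. Borell (1982) proves that
$$\|\mathsf U_\eta\phi\|_{p'}\ge\|\phi\|_p\qquad\text{whenever }\phi\ge0,\quad p'<p<1,\quad \eta^2\le\frac{1-p}{1-p'}.$$
Take $p=\frac12$, $p'=-q$ and $\eta=(2+2q)^{-1/2}$, and let $V=\mathsf U_\eta(f^2)$.

Under the null, the observation $Y$ satisfies $\mathbb EV(Y)=1$. Under the alternative $Y=a\theta/\eta+\xi$, we have $V(Y)=\mathsf U_\eta\phi(\xi)$ with $\phi=f(a\theta+\cdot)^2$. Since $\|\phi\|_{1/2}\ge\Gamma$, Borell's inequality gives $\mathbb E\,V(Y)^{-q}\le\Gamma^{-q}$.

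Reject when $V(Y)\ge\Gamma^{q/(1+q)}$. By Markov's inequality, each error probability is at most $\Gamma^{-q/(1+q)}$. ∎
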